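# On Enlarging the Support in Semidefinite Cutting Plane Methods for Max-Cut

Claude

*Autonomous unpublished manuscript*

**Abstract**

Large scale semidefinite cutting plane codes separate odd-cycle inequalities on the support graph of the cost matrix. Adding edges of weight zero to this graph may improve the bound. We determine how large the improvement can be and for which graphs it can occur. For max-cut with nonnegative weights, the infimum of the ratio between the bound on the complete graph and the bound on the support is $3-3/\sqrt2=0.878679\ldots$, slightly above the Goemans–Williamson constant $0.878567\ldots$. The same number is the exact worst-case ratio by which all triangle inequalities, or even all gap inequalities, lower the basic semidefinite bound. For weights of arbitrary sign, enlarging the support never helps if and only if the graph is built from complete graphs and graphs without $K_5$ minor by clique sums on at most two nodes. Equivalently, it excludes six graphs of order six as induced minors.

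**MSC 2020:** 90C22; 90C27, 90C57, 05C83, 15A83
**Keywords:** elliptope, gap inequalities, induced minors, matrix completion, max-cut, odd-cycle inequalities, semidefinite programming

## 1 Introduction

Barahona [2] proved that the odd-cycle inequalities of a graph describe the projection of the metric polytope onto its edges. A linear cutting plane code based on these inequalities therefore gains nothing from edges of weight zero. Helmberg [15] pointed out that the situation changes in the presence of a semidefiniteness constraint, and he proposed a heuristic for selecting such edges. It improved several bisection bounds considerably, but brought no gain on his max-cut instances. How much can a larger support be worth for max-cut, and on which graphs is it worth nothing?

For nonnegative weights, Goemans and Williamson [12] showed that the maximum cut is at least $\alpha_{GW}=0.878567\ldots$ times the basic semidefinite bound. Hence no valid inequalities can lower that bound by more than this factor. On the 5-cycle the triangle inequalities achieve the factor $0.8844\ldots$ [7], but there the support already suffices. Feige and Schechtman [10] proved that $\alpha_{GW}$ is the integrality ratio of the basic relaxation. Barak, Hardt, Holenstein, and Steurer [4] found that triangle inequalities are effective on geometric graphs of the type used in [10]: they estimate the fraction of uncut edges up to a constant factor. On other instances triangle inequalities are of almost no use, and they do not improve the integrality ratio [16]. None of these results determines their largest possible effect.

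We show that, for nonnegative weights, the exact factor is
$$\rho:=3-\frac{3}{\sqrt2}=0.878679\ldots$$
On the one hand, the entire family of gap inequalities of Laurent and Poljak [19] cannot push the bound below $\rho$ times the basic one. This family contains all triangle and hypermetric inequalities. On the other hand, there are unweighted graphs on which the factor $\rho$ is approached merely by passing from odd-cycle inequalities on the support to those on the complete graph.

The first statement is proved by applying a cubic polynomial to the off-diagonal entries of a feasible matrix. Entrywise polynomials have been used to enforce triangle inequalities in particular integrality gap constructions [6, 16], and functions of the inner product govern the integrality ratio in fixed dimension [1, 21]. Our polynomial works for every feasible matrix and is optimal for the worst-case ratio. The matching examples combine a variant of the graphs of [10] with the known weakness of cycle inequalities on sparse random graphs [22].

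The second question is a completion problem. If a partial matrix has one completion that is positive semidefinite and another that satisfies the triangle inequalities, does it have a completion with both properties? Characterizations by graph structure are known for positive semidefinite completions [13, 5, 18] and for doubly nonnegative completions [9]. See [14] for a recent use of these projected cones in sparse cutting plane methods. We are not aware of earlier work on the present problem. We solve it by a decomposition theorem and by a list of six forbidden induced minors.

One consequence concerns chordal extensions, the standard tool for exploiting sparsity in semidefinite programs [11]. They do not suffice here. A chordal graph of treewidth four on $n$ nodes may need $(n-3)^2/4$ additional edges if one support is to give the full bound for all weights.

The paper is organized as follows. In §2 we define the relaxations and collect the polyhedral facts that we need. The bound $\rho$ is proved in §3 and its sharpness in §4. The completion problem is treated in §5, which is independent of §3 and §4.

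We write $S_n$ for the symmetric matrices of order $n$, $X\succeq0$ for positive semidefiniteness, $X\circ Y$ for the entrywise product, and $e$ for the vector of all ones. Graphs $G=(V,E)$ are simple, and $V=\{1,\dots,n\}$ unless stated otherwise. The map $\pi_G:S_n\to\mathbb R^E$ extracts the entries on the edges, and $X$ is a *completion* of $\pi_G(X)$. An *induced minor* is obtained by deleting nodes and contracting edges, with parallel edges merged. Edge deletions are not allowed.

## 2 Relaxations on the support and on the complete graph

The elliptope is $\mathcal E_n=\{X\in S_n: X\succeq0,\ \operatorname{diag}(X)=e\}$. The metric polytope $\mathcal M_n$ consists of all $X\in S_n$ with $\operatorname{diag}(X)=e$ and
$$|x_{ik}+\sigma x_{jk}|\le 1+\sigma x_{ij}\qquad\text{for all } i,j,k\in V,\ \sigma\in\{-1,1\}.\tag{1}$$
For repeated indices, (1) only says that the entries lie in $[-1,1]$. For three distinct nodes, whichever of them plays the role of $k$, it gives the four triangle inequalities
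$$\sigma_1x_{ij}+\sigma_2x_{ik}+\sigma_3x_{jk}\le1,\qquad \sigma_1,\sigma_2,\sigma_3\in\{-1,1\},\quad \sigma_1\sigma_2\sigma_3=-1.\tag{2}$$
Put $\mathcal T_n=\mathcal E_n\cap\mathcal M_n$. Membership in each of these three families is preserved by taking principal submatrices, by duplicating a row and its column, and by appending an identity block.

The odd-cycle inequalities of $G$ are
$$\sum_{ij\in C\setminus F}x_{ij}-\sum_{ij\in F}x_{ij}\le|C|-2\qquad\text{for cycles } C\subseteq E,\ F\subseteq C,\ |F|\text{ odd}.\tag{3}$$
We use two classical results.

**Theorem 2.1** *(a) [2] The set $\pi_G(\mathcal M_n)$ consists of the $x\in[-1,1]^E$ that satisfy (3).*

*(b) [3, 24] If $G$ has no $K_5$ minor, then $\pi_G(\mathcal M_n)=\pi_G(\operatorname{conv}\{zz^T:z\in\{-1,1\}^n\})$.*

By part (a), separating (3) on the support and on the complete graph leads, respectively, to the feasible sets
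$$\mathcal S(G)=\pi_G(\mathcal E_n)\cap\pi_G(\mathcal M_n)\qquad\text{and}\qquad\mathcal T(G)=\pi_G(\mathcal E_n\cap\mathcal M_n).$$
Any intermediate support yields a set between these two.

For $b\in\mathbb R^n$ let $\gamma(b)=\min\{|b^Tz|:z\in\{-1,1\}^n\}$. The gap inequalities [19] define
$$\mathcal G_n=\{X\in S_n:\operatorname{diag}(X)=e,\ b^TXb\ge\gamma(b)^2\text{ for all }b\in\mathbb R^n\}.$$
This set contains all cut matrices $zz^T$. Its members are positive semidefinite, and vectors $b$ with three nonzero entries $\pm1$ give (2). Thus $\mathcal G_n\subseteq\mathcal T_n$.

For weights $w\in\mathbb R^E$ the objective function is
$$f_w(X)=\sum_{ij\in E}w_{ij}\,\frac{1-x_{ij}}2 .$$
It depends only on $\pi_G(X)$. Its maxima over $\mathcal E_n$, $\mathcal S(G)$, $\mathcal T_n$, and $\mathcal G_n$ are denoted, in this order, by
$$\operatorname{sdp}(G,w)\ \ge\ \operatorname{cyc}(G,w)\ \ge\ \operatorname{tri}(G,w)\ \ge\ \operatorname{gap}(G,w).\tag{4}$$
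We omit $w$ if all weights are one.

## 3 A limit to the effect of cutting planes

Our aim is to map $\mathcal E_n$ into $\mathcal G_n$ with little loss in the objective. Set
$$c_0=\frac{\sqrt2-1}{2},\qquad c_1=\frac{3(\sqrt2-1)}{2},\qquad c_3=(\sqrt2-1)^2,\qquad p(t)=c_1t+c_3t^3 .$$
Then $c_0+c_1+c_3=1$ and $c_0>1/5$. The polynomial $p$ is the odd cubic for which $1-p(t)$ touches $\rho(1-t)$ at $t=-1/\sqrt2$. Indeed, comparing coefficients gives
$$1-p(t)-\rho(1-t)=c_3\Big(t+\frac1{\sqrt2}\Big)^2(\sqrt2-t)\ \ge0\qquad\text{for } t\in[-1,1].\tag{5}$$
For $X\in\mathcal E_n$ define
$$\Phi(X)=c_0I+c_1X+c_3\,X\circ X\circ X.\tag{6}$$
This matrix has unit diagonal and off-diagonal entries $p(x_{ij})$. By the Schur product theorem, $\Phi(X)\succeq c_0I$.

**Lemma 3.1** *If $\theta_1,\theta_2,\theta_3\in\mathbb R$ have sum $\pi$, then $P:=\sum_{i=1}^3p(\cos\theta_i)\le1$.*

**Proof.** As a function of $(\theta_1,\theta_2)$, $P$ is smooth and periodic in both variables. It therefore attains its maximum at a critical point. Put $s_i=\sin\theta_i$. Since
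$$-\frac{d}{d\theta}\,p(\cos\theta)=(c_1+3c_3)\sin\theta-3c_3\sin^3\theta,$$
the three numbers $(c_1+3c_3)s_i-3c_3s_i^3$ coincide at such a point.

Suppose that the $s_i$ are pairwise distinct. Then they are the roots of $s^3-(1+\frac{c_1}{3c_3})s+\lambda$ for some $\lambda$, and hence
$$s_1^2+s_2^2+s_3^2=2+\frac{2c_1}{3c_3}=3+\sqrt2>3.$$
This is impossible, so we may assume $s_1=s_2$. Modulo $2\pi$, either $\theta_2=\pi-\theta_1$ or $\theta_2=\theta_1$.

In the first case $\cos\theta_2=-\cos\theta_1$ and $\cos\theta_3=1$, so $P=p(1)<1$. In the second case let $u=\sqrt2\cos\theta_1$. Then $\cos\theta_3=1-u^2$, and expanding both sides verifies
$$1-P=1-2p\Big(\frac u{\sqrt2}\Big)-p(1-u^2)=c_3(1-u)^2\Big[(u^2+u-1)^2+\Big(u-\frac{\sqrt2}4\Big)^2+c_0-\frac18\Big].$$
The right hand side is nonnegative. ■

**Lemma 3.2** *If $X\in\mathcal E_n$, then $\Phi(X)\in\mathcal T_n$.*

**Proof.** It remains to check (2). For distinct $i,j,k$ and signs as in (2), let $(t_1,t_2,t_3)=(\sigma_1x_{ij},\sigma_2x_{ik},\sigma_3x_{jk})$. Because $p$ is odd, we have to show $p(t_1)+p(t_2)+p(t_3)\le1$.

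The principal minor of $X$ on $\{i,j,k\}$ is
$$1-t_1^2-t_2^2-t_3^2-2t_1t_2t_3=(1-t_1^2)(1-t_2^2)-(t_3+t_1t_2)^2\ge0.$$
Write $t_1=\cos\theta_1$ and $t_2=\cos\theta_2$ with $\theta_1,\theta_2\in[0,\pi]$. We obtain
$$t_3\le\sin\theta_1\sin\theta_2-\cos\theta_1\cos\theta_2=\cos(\pi-\theta_1-\theta_2).$$
Since $p$ is increasing, the claim follows from Lemma 3.1. ■

The multiple of the identity in (6) is large enough to take care of all other gap inequalities.

**Lemma 3.3** *If $Y\in\mathcal T_n$ and $Y\succeq\frac15I$, then $Y\in\mathcal G_n$.*

**Proof.** Let $Y$ be the Gram matrix of unit vectors $v_1,\dots,v_n$. We prove $\|\sum_i b_iv_i\|\ge\gamma(b)$ by induction on the number $k$ of nonzero entries of $b$. For $k\le4$, the relevant principal submatrix of $Y$ is a convex combination of cut matrices by Theorem 2.1(b), so the inequality holds.

Let $k\ge5$. If all nonzero entries satisfy $|b_i|\ge\gamma(b)$, then
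$$b^TYb\ge\tfrac15\|b\|^2\ge\tfrac k5\gamma(b)^2\ge\gamma(b)^2.$$
Otherwise choose $j$ with $0<|b_j|<\gamma(b)$, and let $b'$ arise from $b$ by setting this entry to zero. For every $z\in\{-1,1\}^n$, considering both signs in coordinate $j$ shows
$$\big|\,|b'^Tz|-|b_j|\,\big|\ge\gamma(b)>|b_j|.$$
This forces $|b'^Tz|\ge\gamma(b)+|b_j|$. Hence $\gamma(b')\ge\gamma(b)+|b_j|$, and by induction
$$\Big\|\sum_i b_iv_i\Big\|\ge\Big\|\sum_i b'_iv_i\Big\|-|b_j|\ge\gamma(b')-|b_j|\ge\gamma(b).\qquad■$$

**Theorem 3.4** *The map $\Phi$ sends $\mathcal E_n$ into $\mathcal G_n$. For every graph $G$ and all $w\ge0$,*
$$\operatorname{gap}(G,w)\ge\rho\cdot\operatorname{sdp}(G,w).$$

**Proof.** The first statement follows from Lemmas 3.2 and 3.3, because $c_0>1/5$. By (5) and $w\ge0$ we have $f_w(\Phi(X))\ge\rho f_w(X)$ for all $X\in\mathcal E_n$. ■

## 4 Instances that approach the limit

We first construct weighted graphs on which $\operatorname{tri}/\operatorname{sdp}$ is close to $\rho$. In view of (5), their edges should join unit vectors at an angle of about $3\pi/4$. As in [10] we discretize a sphere of high dimension, and as in [4] we average cycle inequalities over it. To reach the exact constant, we combine this average with an inequality that comes from semidefiniteness.

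**Lemma 4.1** *For every $\varepsilon>0$ there are a graph $G$ and weights $w\ge0$ of sum one with*
$$\operatorname{sdp}(G,w)\ge\frac{2+\sqrt2}4-\varepsilon\qquad\text{and}\qquad\operatorname{tri}(G,w)\le\frac34+\varepsilon.$$

**Proof.** Let $g,h$ be independent standard Gaussian vectors in $\mathbb R^d$ and put $g_\theta=g\cos\theta+h\sin\theta$. The distribution of the pair $(g_\theta,g_{\theta'})$ depends only on $\cos(\theta-\theta')$.

Choose unit vectors $v_1,\dots,v_n$ so that every unit vector of $\mathbb R^d$ is within distance $1/d$ of one of them. For $y\ne0$ let $\iota(y)$ be the smallest index of a $v_i$ closest to $y/\|y\|$. On $G=K_n$ define
$$w_{ij}=\Pr\big[\{\iota(g_0),\iota(g_{3\pi/4})\}=\{i,j\}\big].$$
For $X\in\mathcal E_n$ let $\kappa(\theta)=\mathbb E\,x_{\iota(g_0),\iota(g_\theta)}$. Since $X$ has unit diagonal,
$$f_w(X)=\tfrac12\big(1-\kappa(3\pi/4)\big).$$

By the law of large numbers, $\langle v_{\iota(g_0)},v_{\iota(g_{3\pi/4})}\rangle$ tends to $-1/\sqrt2$ in probability as $d\to\infty$. Thus the sum of the weights tends to one, and the objective value of the Gram matrix of the $v_i$ tends to $(2+\sqrt2)/4$. We show that $\operatorname{tri}(G,w)\le3/4$ for every $d$. The lemma then follows by taking $d$ large and normalizing $w$.

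Let $X\in\mathcal T_n$. Apply (1) with $\sigma=1$ to the indices $(i,j,k)$ given by $\iota(g_\theta)$ at the angles $(0,\frac{3\pi}2,\frac{3\pi}4)$, and again at the angles $(0,\frac{3\pi}4,\frac\pi2)$. Taking expectations yields
$$-2\kappa(3\pi/4)\le1+\kappa(\pi/2),\qquad \kappa(\pi/2)+\kappa(\pi/4)\le1+\kappa(3\pi/4).$$
Their sum is
$$\kappa(\pi/4)-3\kappa(3\pi/4)\le2.\tag{7}$$

Now write $X$ as the Gram matrix of $u_1,\dots,u_n$ and put $\psi(y)=u_{\iota(y)}+u_{\iota(-y)}$. With $\tau=1/\sqrt2$ and independent standard Gaussian vectors $\xi,\xi',\xi''$, the pair $(g_0,g_{\pi/4})$ is distributed like
$$(y',y'')=\big(\sqrt\tau\,\xi+\sqrt{1-\tau}\,\xi',\ \sqrt\tau\,\xi+\sqrt{1-\tau}\,\xi''\big).$$
Given $\xi$, the vectors $y'$ and $y''$ are independent and identically distributed. Therefore
$$2\kappa(\pi/4)+2\kappa(3\pi/4)=\mathbb E\langle\psi(y'),\psi(y'')\rangle=\mathbb E\,\big\|\mathbb E[\psi(y')\mid\xi]\big\|^2\ge0.\tag{8}$$
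Together, (7) and (8) give $\kappa(3\pi/4)\ge-1/2$, that is, $f_w(X)\le3/4$. ■

The next step makes the odd-cycle inequalities on the support almost useless, while those on the complete graph keep their effect. It is the usual random sparsification of a blown-up graph. We need Grothendieck's inequality with constant less than two [17]: for every real matrix $(z_{rs})$ and all unit vectors $u_r,v_s$,
$$\Big|\sum_{r,s} z_{rs}\langle u_r,v_s\rangle\Big|\le2\max_{\xi_r,\eta_s\in\{-1,1\}}\sum_{r,s} z_{rs}\xi_r\eta_s.\tag{9}$$

**Lemma 4.2** *Let $w\ge0$ be weights of sum one on $G$, and let $\varepsilon>0$. There is an unweighted graph $H$ with $m\ge1$ edges such that*
$$\operatorname{cyc}(H)\ge(\operatorname{sdp}(G,w)-\varepsilon)\,m\qquad\text{and}\qquad\operatorname{tri}(H)\le(\operatorname{tri}(G,w)+\varepsilon)\,m.$$

**Proof.** Fix $0<\delta<1/4$, put $D=6n/\delta^2$, and let $N\ge D$ be a large integer. The node set of $H$ is $V\times\{1,\dots,N\}$. For $ij\in E$ with $i<j$, join each $r=(i,a)$ to each $s=(j,b)$ independently with probability $q_{rs}=Dw_{ij}/N$. These probabilities sum to $DN$. Let $z_{rs}$ be the indicator of the edge minus $q_{rs}$, and let $z_{rs}=0$ for all other ordered pairs.

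For fixed sign vectors $\xi,\eta$, the sum $\sum z_{rs}\xi_r\eta_s$ has independent centered terms of absolute value at most one, and its variance is at most $DN$. By Bernstein's inequality it exceeds $\delta DN$ with probability at most $\exp(-\delta^2DN/3)=\exp(-2nN)$. There are $4^{nN}$ pairs of sign vectors. By (9), with probability tending to one as $N\to\infty$,
$$\Big|\sum z_{rs}x_{rs}\Big|\le2\delta DN\qquad\text{for all }X\in\mathcal E_{nN}.\tag{10}$$

The expected number of cycles of length $\ell$ is at most $(nN)^\ell(D/N)^\ell=(nD)^\ell$, which does not depend on $N$. By Markov's inequality, with probability tending to one there are at most $\delta DN$ cycles of length less than $2/\delta$.

Fix an outcome with both properties, and obtain $H$ by deleting an edge from each of these cycles. Let $f_H$ denote its objective function. Using (10) for $ee^T$ and for $X$, we get
$$|m-DN|\le3\delta DN,\qquad|f_H(X)-f_q(X)|\le3\delta DN\quad\text{for all }X\in\mathcal E_{nN}.\tag{11}$$

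The number $f_q(X)/(DN)$ is the average of $f_w$ over the $N^n$ principal submatrices of $X$ that contain one copy of each node of $G$. If $X\in\mathcal T_{nN}$, these submatrices belong to $\mathcal T_n$. Hence
$$\operatorname{tri}(H)\le DN(\operatorname{tri}(G,w)+3\delta).$$

For the other bound, take $X^*\in\mathcal E_n$ attaining $\operatorname{sdp}(G,w)$ and set $X=(1-\delta)(X^*\otimes ee^T)+\delta I\in\mathcal E_{nN}$. Its off-diagonal entries have absolute value at most $1-\delta$. Every cycle $C$ of $H$ satisfies $(1-\delta)|C|\le|C|-2$, so (3) holds and $\pi_H(X)\in\mathcal S(H)$. Moreover, $f_q(X)\ge DN(\operatorname{sdp}(G,w)-\delta)$. By (11),
$$\operatorname{cyc}(H)\ge DN(\operatorname{sdp}(G,w)-4\delta).$$
In view of the first part of (11), it remains to choose $\delta$ small enough. ■

This answers the first question of the introduction.

**Theorem 4.3** *For every $\varepsilon>0$ there is an unweighted graph $H$ with $m\ge1$ edges and*
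$$\operatorname{cyc}(H)\ge\Big(\frac{2+\sqrt2}4-\varepsilon\Big)m,\qquad\operatorname{tri}(H)\le\Big(\frac34+\varepsilon\Big)m.$$
*Consequently, over all graphs with nonnegative weights $w\neq0$,*
$$\inf\frac{\operatorname{tri}(G,w)}{\operatorname{cyc}(G,w)}=\inf\frac{\operatorname{tri}(G,w)}{\operatorname{sdp}(G,w)}=\inf\frac{\operatorname{gap}(G,w)}{\operatorname{sdp}(G,w)}=3-\frac3{\sqrt2},$$
*and the same holds over unweighted graphs.*

**Proof.** The graphs are provided by Lemmas 4.1 and 4.2. Since $3/(2+\sqrt2)=\rho$, the first infimum is at most $\rho$. By (4) and Theorem 3.4, every instance satisfies $\operatorname{tri}/\operatorname{cyc}\ge\operatorname{tri}/\operatorname{sdp}\ge\operatorname{gap}/\operatorname{sdp}\ge\rho$. ■

**Remarks 4.4** (i) If $\operatorname{sdp}(H)\ge Am$ with $A\ge0.845$, then $H$ has a cut with at least $m\arccos(1-2A)/\pi$ edges [12]. As $\varepsilon\to0$, the graphs of Theorem 4.3 therefore have cuts of size $(3/4-o(1))m$. On these graphs, enlarging the support closes all but a vanishing part of the gap to the optimum.

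(ii) Up to switching, all facets of the cut polytopes on at most six nodes are hypermetric [8, §30.6], so they are gap inequalities. The constant thus remains $\rho$ if all valid inequalities on at most six nodes are added. We do not know the smallest number of nodes for which it drops below $\rho$.

(iii) For weights of arbitrary sign, it is natural to measure from $\omega=\frac12\sum w_{ij}$. For $X\in\mathcal E_n$ the matrix $Y=\frac23X+\frac13I$ satisfies $b^TYb\ge1$ whenever $b$ has three nonzero entries $\pm1$. So $Y\in\mathcal T_n$; compare the bound $3/2$ in [20]. By Lemma 3.3, $Y\in\mathcal G_n$, and hence
$$\operatorname{gap}(G,w)-\omega\ge\tfrac23(\operatorname{sdp}(G,w)-\omega).$$
A triangle with weights $1/3$ has $\operatorname{sdp}=3/4$ and $\operatorname{tri}=2/3$. Lemma 4.2 then shows that the factor $2/3$ is sharp already for $\operatorname{tri}$ against $\operatorname{cyc}$.

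## 5 Support graphs that need no enlargement

**Definition 5.1** *A graph $G$ is* sufficient *if $\mathcal S(G)=\mathcal T(G)$.*

Both sets are compact and convex. Thus $G$ is sufficient if and only if $\operatorname{cyc}(G,w)=\operatorname{tri}(G,w)$ for all $w\in\mathbb R^E$. Complete graphs are sufficient, and so are graphs without $K_5$ minor by Theorem 2.1(b).

We call $G=(V_1\cup V_2,E_1\cup E_2)$ a *small clique sum* of $G_1=(V_1,E_1)$ and $G_2=(V_2,E_2)$ if $K=V_1\cap V_2$ has at most two nodes, is a clique in both graphs, and differs from $V_1$ and $V_2$. The set $K$, which may be empty, is then a *small clique cutset* of $G$.

**Lemma 5.2** *A small clique sum of sufficient graphs is sufficient.*

**Proof.** Let $x\in\mathcal S(G)$. Its restrictions to $G_1$ and $G_2$ have completions in $\mathcal T_{|V_1|}$ and $\mathcal T_{|V_2|}$, and these agree on $K$. Represent both as Gram matrices in a common space, using the same vectors $v_u$ for $u\in K$. Let $L$ be the span of these shared vectors and let $\Pi$ be the orthogonal projection onto $L$. We arrange that the components orthogonal to $L$ of the two families lie in mutually orthogonal subspaces. The Gram matrix $X\in\mathcal E_n$ of all vectors is a completion of $x$.

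We claim that for every node $k$,
$$\Pi v_k\in\operatorname{conv}\big(\{0\}\cup\{\pm v_u:u\in K\}\big).\tag{12}$$
This is clear for $|K|\le1$. For $K=\{r,s\}$, the vectors $v_r+v_s$ and $v_r-v_s$ are orthogonal. Hence $\Pi v_k=\lambda v_r+\mu v_s$ with
$$\lambda+\mu=\frac{x_{rk}+x_{sk}}{1+x_{rs}},\qquad\lambda-\mu=\frac{x_{rk}-x_{sk}}{1-x_{rs}},$$
where $0/0$ is read as $0$. The nodes $r,s,k$ all lie in $V_1$ or all in $V_2$, so (1) applies to them. It gives $|\lambda|+|\mu|=\max\{|\lambda+\mu|,|\lambda-\mu|\}\le1$, which proves (12).

It remains to check (1) for triples contained in neither $V_1$ nor $V_2$. By symmetry let $i,j\in V_1$ and $k\in V_2\setminus V_1$. Then $x_{ik}+\sigma x_{jk}=\langle v_i+\sigma v_j,\Pi v_k\rangle$. The inequality $|\langle v_i+\sigma v_j,y\rangle|\le1+\sigma x_{ij}$ holds for $y=0$ and for $y=\pm v_u$ with $u\in K$. By (12) it holds for $y=\Pi v_k$. ■

**Lemma 5.3** *Induced minors of sufficient graphs are sufficient.*

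**Proof.** Let $G$ be sufficient, and let $G'$ arise by deleting a node or by contracting an edge $uv$. Take $x\in\mathcal S(G')$ with completions $X\in\mathcal E_{n-1}$ and $Y\in\mathcal M_{n-1}$. In the case of a deletion, append an identity block of order one to both matrices. In the case of a contraction, duplicate in both the row and column of the contracted node.

The two new matrices agree on $E$. They define a point of $\mathcal S(G)$, which has a completion $Z\in\mathcal T_n$. In the first case, removing the deleted node from $Z$ gives a completion of $x$ in $\mathcal T_{n-1}$. In the second case $z_{uv}=1$ forces rows $u$ and $v$ of $Z$ to be equal, and we remove one of these two nodes. ■

Let $F_{a,b}$ be the graph obtained from $K_6$ by deleting the edges of two node-disjoint stars with $a$ and $b$ edges. Put
$$\mathcal F=\{F_{1,0},\ F_{2,0},\ F_{1,1},\ F_{2,1},\ F_{3,1},\ F_{2,2}\}.$$
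For example, $F_{1,0}$ is $K_6$ minus an edge, and $F_{3,1}$ is $K_5$ with one edge subdivided. The graph $F_{2,0}$ consists of $K_5$ and $K_4$ glued along a triangle.

**Lemma 5.4** *No graph in $\mathcal F$ is sufficient.*

**Proof.** Let $R=\frac54I-\frac14ee^T\in\mathcal E_5$. Then $Re=0$, and $Ry=\frac54y$ whenever $e^Ty=0$. By the Schur complement,
$$X=\begin{bmatrix}R&y\\y^T&1\end{bmatrix}\in\mathcal E_6\qquad\text{if } e^Ty=0\text{ and }\|y\|^2\le\tfrac54.$$
In each of three cases we give such a vector $y$. We also give a matrix $Y\in\mathcal M_6$ that differs from $X$ only on missing edges, so that $\pi_G(X)\in\mathcal S(G)$. Then we show that $\pi_G(X)$ has no completion $Z\in\mathcal T_6$.

A triple satisfies (2) whenever the absolute values of its three entries sum to at most one. In checking $Y$ we list only the remaining triples.

*(a) The missing edges are $45$ and any subset of $\{16,26,36\}$.* This covers $F_{1,0}$, $F_{1,1}$, $F_{2,1}$, and $F_{3,1}$. Take
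$$y=(0,\,0,\,0,\,\tfrac34,\,-\tfrac34)^T,$$
and obtain $Y$ by changing entry $45$ to $-\frac12$. The only remaining triple is $(i,j,k)=(4,5,6)$. There (1) reads $0\le\frac12$ and $\frac32\le\frac32$.

For a completion $Z$, the entries of the leading $5\times5$ block have nonnegative sum, so $z_{45}\ge-\frac14$. But (1) requires $\frac32=|z_{46}-z_{56}|\le1-z_{45}$, that is, $z_{45}\le-\frac12$.

*(b) The missing edges are $46$ and $56$.* This is $F_{2,0}$. Take
$$y=(\tfrac38,\,\tfrac38,\,\tfrac38,\,-\tfrac9{16},\,-\tfrac9{16})^T,$$
and obtain $Y$ by changing entry $56$ to $0$. The remaining triples are $(i,4,6)$ with $i\le3$. There (1) reads $\frac3{16}\le\frac34$ and $\frac{15}{16}\le\frac54$.

A completion $Z\succeq0$ has leading block $R$, so $(1,1,1,1,1,0)^T$ lies in its kernel. Hence $z_{46}+z_{56}=-\frac98$. But (1) requires $|z_{46}+z_{56}|\le1+z_{45}=\frac34$.

*(c) The missing edges are $16$, $26$, $35$, and $45$.* This is $F_{2,2}$. Take
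$$y=(-\tfrac3{32},\,-\tfrac3{32},\,-\tfrac38,\,-\tfrac38,\,\tfrac{15}{16})^T.$$
Obtain $Y$ by changing entries $16$ and $26$ to $-\frac14$, and entries $35$ and $45$ to $-\frac5{16}$. The remaining triples are $(5,6,k)$ with $k\le4$. They satisfy (1), because entries $5k$ and $6k$ differ by at most $\frac1{16}$ and their sum has absolute value less than one.

For a completion $Z$, the sum of the leading block gives $z_{35}+z_{45}\ge-\frac12$. But (1) requires $z_{k5}\le z_{k6}+\frac1{16}=-\frac5{16}$ for $k=3,4$. ■

For the converse we use Seymour's splitter theorem [23] in the following form. If a simple 3-connected graph other than $K_5$ has a $K_5$ minor, then deleting or contracting a suitable edge yields a 3-connected graph with a $K_5$ minor.

Let $\mathcal C$ be the class of graphs built from complete graphs and graphs without $K_5$ minor by repeated small clique sums.

**Lemma 5.5** *A graph with no induced minor in $\mathcal F$ belongs to $\mathcal C$.*

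**Proof.** Let $G$ be a counterexample with the fewest nodes. Then $G$ is not complete, has a $K_5$ minor, and has no small clique cutset. In particular, it is 2-connected and $n\ge6$. We record two facts.

(A) A proper induced minor of $G$ that has a $K_5$ minor and no small clique cutset is complete. Indeed, it belongs to $\mathcal C$ by minimality.

(B) If $Q$ is a clique of $G$ with $|Q|\ge5$, and $z\notin Q$ has at least three neighbors in $Q$, then $Q\cup\{z\}$ is a clique. Otherwise choose five nodes of $Q$ that include three neighbors and a nonneighbor of $z$. Together with $z$ they induce $F_{1,0}$ or $F_{2,0}$.

Suppose first that $G$ has a cutset $\{u,v\}$. Then $uv\notin E$, and every component of $G-\{u,v\}$ is adjacent to both $u$ and $v$. Since $K_5$ is 3-connected, some component, with node set $U$, is such that $G'=G[U\cup\{u,v\}]+uv$ has a $K_5$ minor. Contract a second component to a single node and delete all further ones. The resulting induced minor $G''$ is $G'$ with the edge $uv$ subdivided. One more contraction shows that $G'$ is a proper induced minor of $G$.

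Assume that $G'$ has a small clique cutset $K$. As $G[U]$ is connected, $K\ne\{u,v\}$, so $K$ is a clique of $G$. The nonempty set $\{u,v\}\setminus K$ lies in one component of $G'-K$. Any other component lies in $U$ and is separated by $K$ in $G$ as well, which is impossible.

By (A), $G'$ is therefore complete. If it has five nodes, then $G''=F_{3,1}$. If it has more, then $Q=U\cup\{u\}$ and $z=v$ contradict (B).

Hence $G$ is 3-connected. Apply the splitter theorem repeatedly until the first contraction occurs, which must happen because $n\ge6$. Let $uv$ be the contracted edge. Then $G/uv$ has a 3-connected spanning subgraph with a $K_5$ minor, so $G/uv$ is complete by (A). Thus $Q=V\setminus\{u,v\}$ is a clique, and each of its nodes is adjacent to $u$ or $v$. By 3-connectivity, both $u$ and $v$ have at least two neighbors in $Q$.

If $n=6$, the missing edges form two node-disjoint stars with centers $u$ and $v$. Each has at most two edges, and they are not both empty. So $G\in\mathcal F$, a contradiction.

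If $n\ge7$, one of the two nodes, say $v$, has at least three neighbors in $Q$. By (B), $Q\cup\{v\}$ is a clique. The node $u$ has at least three neighbors in this clique. A second application of (B) shows that $G$ is complete, again a contradiction. ■

This answers the second question of the introduction.

**Theorem 5.6** *For a graph $G$ the following are equivalent.*

*(i) $\operatorname{cyc}(G,w)=\operatorname{tri}(G,w)$ for all $w\in\mathbb R^E$, that is, $G$ is sufficient.*

*(ii) None of the six graphs in $\mathcal F$ is an induced minor of $G$.*

*(iii) $G$ is built from complete graphs and graphs without $K_5$ minor by clique sums on at most two nodes, with no edges deleted.*

**Proof.** Lemmas 5.3 and 5.4 show that (i) implies (ii). Lemma 5.5 shows that (ii) implies (iii). Theorem 2.1(b) and Lemma 5.2 show that (iii) implies (i). ■

The obstruction $F_{2,0}$ is chordal. Many overlapping copies of it force a dense enlargement.

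**Corollary 5.7** *For every $n=4k+3$ with $k\ge1$ there is a chordal graph $G$ of treewidth four on $n$ nodes with the following property. If $H\supseteq G$ is a graph on the same nodes and the projection of $\mathcal S(H)$ onto the edges of $G$ equals $\mathcal T(G)$, then $H$ has at least $(n-3)^2/4$ more edges than $G$.*

**Proof.** Start with a triangle on $\{1,2,3\}$. Add a set $A$ of $2k$ nodes carrying a perfect matching, and a stable set $B$ of $2k$ nodes. Join all nodes of $A\cup B$ to the triangle. The resulting graph $G$ consists of copies of $K_5$ and $K_4$ glued along this triangle, so it is chordal of treewidth four.

Suppose that $H$ misses an edge between $A$ and $B$. Name its ends $5\in A$ and $6\in B$, and let $4$ be the node matched to $5$. Append identity blocks to the matrices $X$ and $Y$ of case (b) in the proof of Lemma 5.4. They differ only in entry $56$, so they define a point of $\mathcal S(H)$. On $\{1,\dots,6\}$ the graph $G$ induces exactly the graph of case (b). The projection of this point is therefore not in $\mathcal T(G)$. Hence $H$ contains all $4k^2$ edges between $A$ and $B$. ■

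**Remarks 5.8** (i) The three-dimensional toroidal grids used in [15] are 3-connected and not complete. They have $3n$ edges, whereas a graph without $K_5$ minor has at most $3n-6$. So they are not sufficient, and enlarging their support does help for some weights.

(ii) For a sufficient graph, enlarging the support remains useless under any side constraints that involve only the entries on $E$. The balance constraint of the bisection relaxation in [15] involves all entries. Neither Theorem 4.3 nor Theorem 5.6 limits the improvement in that setting.
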